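# Non-local Low-rank Deblurring of 3D Poissonian Images Beyond the Diffraction Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A fluorescence microscope erases the spatial frequencies outside its passband, and the remaining ones are corrupted by Poisson noise. In this paper, we prove that non-local low-rankness can restore the erased frequencies of a disordered image. Suppose that the passband contains a box of half-width $\beta$. Let the image be a bounded random field with constant mean and sub-Gaussian fluctuations, whose cubes of side $m$ fall into a bounded number of groups of rank $r\le\beta m/1000$. Neither the groups nor their subspaces are known. We study the global minimizers of a least-norm model with logarithmic Schatten-$p$ constraints. Their mean squared error per voxel tends to zero as the photon count per voxel and the image size grow and the smoothing parameter vanishes, with no relation required among the three. The main tool is an uncertainty principle that transfers super-resolution estimates from sparse images to arbitrary cubewise subspaces. We obtain logarithmic rates when the groups are given or the image has a bounded density on rank-$r$ cube subspaces. The order $\beta m$ of the rank bound is optimal, and no rate that is uniform in the number of groups can be faster than logarithmic. No efficient algorithm is claimed.

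**Keywords:** non-local low-rank regularization, logarithmic Schatten-$p$ measure, super-resolution, Poisson noise, deblurring.

## 1 Introduction

Two effects limit 3D fluorescence microscopy. Low photon counts produce Poisson noise, and diffraction makes the transfer function vanish beyond the Abbe limit and, in a wide-field microscope, inside a cone around the optical axis. A longer exposure reduces the noise, but only prior knowledge can supply the missing frequencies.

Classical approaches to Poissonian deblurring include the Richardson–Lucy algorithm [1] and its total variation version [2]. Non-local low-rank methods [3] instead group similar patches and penalize the rank of each group. Lu et al. [4] introduced the matrix and tensor logarithmic Schatten-$p$ (log-$S_p$) measures, which extend the log-det function [5], and applied them to groups of 3D cubes. Their method separates beads that competing methods merge. Their analysis concerns stationary points and does not address whether the prior determines anything outside the passband. Cai et al. [6] proved recovery guarantees for low-rank patch groups, but for random pixel sampling under incoherence.

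Rigorous super-resolution results rely mostly on sparsity. Donoho [7] treated lattice signals with few spikes per interval, Candès and Fernandez-Granda [8] treated separated spikes, and Morgenshtern and Candès [9] and Li [10] treated locally sparse sources in several dimensions. Yang et al. [11] allowed unknown waveforms from a known subspace. For unknown image models, Scanvic et al. [12] showed that invariance under translations and rotations does not by itself determine the model from band-limited data, whereas scale invariance does. Cube matching uses translations only, so it might be expected to give denoising and nothing more.

In this paper, we show that it gives more. Sparsity requires each cube to lie in a small *coordinate* subspace. We allow arbitrary unknown subspaces, without incoherence or separation conditions. Our contributions are the following.

- We prove an uncertainty principle. If a passband stably resolves images with $R$ nonzero voxels per cube, then a slightly larger one resolves every space of images with $R$ dimensions per cube, apart from a vanishing fraction of directions (Theorem 3.3).

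- We show that bounded, nearly invisible images with boundedly many groups of rank at most $\beta m/500$ have vanishing metric entropy per voxel, even when all groupings and subspaces are allowed (Theorem 3.5).

- We deduce that global minimizers of a log-$S_p$ model consistently restore bounded, constant-mean, sub-Gaussian images with boundedly many groups of rank at most $\beta m/1000$ (Theorem 4.2). We give rates under either of two further assumptions (Theorem 4.4), and a tubal-rank version for full-depth cubes that allows a missing cone (Corollary 4.5).

- We show that the rank bound has the optimal order, that logarithmic rates are unavoidable when the number of groups is unrestricted, and that the result fails if log-$S_p$ is replaced by the nuclear norm or a Schatten-$p$ quasi-norm (section 5).

The remaining sections are arranged as follows. Section 2 contains the notation and the low-rank measure. Section 3 proves the uncertainty principle and the entropy bound. Section 4 presents the deblurring model and its error analysis. Section 5 gives the negative examples, and section 6 concludes.

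## 2 Non-local Low-rank Images and the Log-$S_p$ Measure

This section fixes the notation for cubes and frequencies and then normalizes the measure of [4].

### 2.1 Preliminaries on cubes and passbands

Let $d\in\{2,3\}$, let $n$ be a multiple of $2m$, and put $N=n^d$, $q=m^d$ and $Q=\{0,\dots,m-1\}^d$. An image is a function $x:\mathbb Z_n^d\to\mathbb C$ with Euclidean norm $\|x\|$. Its restriction to the cube $mt+Q$ is $x_t\in\mathbb C^Q$. Distances between voxels are cyclic $\ell^\infty$ distances, and $\Pi_V$ is the orthogonal projection onto $V$.

A *grouping* assigns each cube to one of $K$ groups. The matrix whose columns are the cubes of the $k$-th group is $\mathcal R_k(x)$, and empty groups are ignored. We use only the cubes of this one tiling. If overlapping cubes form low-rank groups, these cubes inherit the rank bound.

**Definition 2.1** (Cubewise subspace). *For subspaces $U_t\subset\mathbb C^Q$, let $W=\bigoplus_tU_t=\{x:x_t\in U_t\text{ for all }t\}$. We say that $W$ has type $(K,R)$ if the $U_t$ have dimension at most $R$ and take at most $K$ distinct values.*

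Fix a center $\xi_0\in\mathbb R^d$ and $0<\beta\le1/4$. Let $B_s=\xi_0+[-s,s]^d$, taken modulo $1$. Let $P_s$ be the orthogonal projection onto the span of the characters $v\mapsto\exp(2\pi i\,\xi\cdot v)$ with $\xi\in B_s\cap n^{-1}\mathbb Z^d$.

### 2.2 The normalized log-$S_p$ measure and its properties

For $0<p\le1$ and $0<\varepsilon\le1$, the measure of [4] is $\mathcal M_{\log,S_p}(X)=\sum_j\log(\sigma_j^p(X)+\varepsilon)$.

**Definition 2.2.** *For a $q\times l$ matrix $X$, let*
$$\operatorname{rk}_\varepsilon(X)=\frac{\mathcal M_{\log,S_p}(X/\sqrt{ql})-\mathcal M_{\log,S_p}(0)}{\log(1+1/\varepsilon)}=\frac{\sum_j\log\big(1+\sigma_j^p(X/\sqrt{ql})/\varepsilon\big)}{\log(1+1/\varepsilon)}.$$

**Proposition 2.3.** *Suppose that the entries of $X$ have modulus at most $1$, and let $r\ge1$ be an integer.*

*(i) $\operatorname{rk}_\varepsilon(X)\le\operatorname{rank}(X)$.*

*(ii) If $\operatorname{rk}_\varepsilon(X)\le r$, then the best rank-$r$ approximation $X'$ satisfies $\|X-X'\|_F\le\sqrt q\,(2\varepsilon^{1/(r+1)})^{1/p}\sqrt{ql}$.*

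*Proof.* The singular values $s_j$ of $X/\sqrt{ql}$ are at most $1$, which gives (i). In (ii) we have $(r+1)\log(1+s_{r+1}^p/\varepsilon)\le r\log(2/\varepsilon)$. Hence $s_{r+1}^p\le2\varepsilon^{1/(r+1)}$, and there are at most $q$ singular values. □

## 3 An Uncertainty Principle for Non-local Low-rank Images

Throughout this section $R$ is an integer satisfying
$$R\ge2,\qquad \beta m\ge500R.\tag{1}$$
We treat sparse images in subsection 3.1, a given cubewise subspace in subsection 3.2, and unknown groupings in subsection 3.3.

### 3.1 Sparse images

The first lemma uses products of interpolants, as in [9, 10]. We include a proof because we need a constant independent of $n$.

**Lemma 3.1.** *Let $m\ge9$ and $R'\ge1$. If $f$ has at most $R'$ nonzero entries in each cube, then $\|P_sf\|\ge m^{-8R'-3}\|f\|$ for $s\ge(80R'+10)/m$.*

*Proof.* Put $l=9n/m$ and
$$F(v)=\prod_{i=1}^dF_1(v_i),\qquad F_1(j)=\Big|\frac1l\sum_{k=0}^{l-1}\exp(2\pi ijk/n)\Big|^2.$$
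The frequencies of $F$ lie in $[-9/m,9/m]^d$, and $F(0)=1$, $\sum_vF(v)=(m/9)^d$. Also, $0\le F_1(j)\le\min\{1,(m/(18j))^2\}$ for $|j|\le n/2$.

First, let $\Gamma$ be a set whose points are more than $m/2$ apart, and let $v\in\Gamma$. Use a grid of half-open cells of side $m/2$ with a vertex at $v$. Each cell contains at most one point of $\Gamma$, and the $2^d$ cells adjacent to $v$ contain none other than $v$. Therefore
$$\sum_{v'\in\Gamma\setminus\{v\}}F(v'-v)\le\Big(2+2\sum_{k\ge1}\frac1{81k^2}\Big)^d-2^d<\frac12 .$$
Thus the inverse of the matrix $(F(v'-v''))_{v',v''\in\Gamma}$ has $\ell^1$ operator norm at most $2$. It follows that a combination of translates of $F$, bounded by $2$, equals $1$ at $v$ and $0$ on $\Gamma\setminus\{v\}$.

Second, split $\Lambda=\operatorname{supp}f$ according to the parity of the cube index and a numbering of the points within each cube. This gives at most $8R'$ classes, each with points more than $m$ apart. Fix $v\in\Lambda$ and a class $\Gamma$. At most one point $v'\in\Gamma$ is within distance $m/2$ of $v$. Remove it, add $v$, and take the interpolant just constructed. If $v'$ exists and $v'\ne v$, choose $i$ with $v'_i\ne v_i$ and multiply the interpolant by
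$$u\mapsto\frac{\zeta^{u_i}-\zeta^{v_i'}}{\zeta^{v_i}-\zeta^{v_i'}},\qquad\zeta=\exp(2\pi\sqrt{-1}/m),$$
which is bounded by $m/2$. The result equals $1$ at $v$, vanishes on $\Gamma\setminus\{v\}$, is bounded by $m$, and has frequencies in $[-10/m,10/m]^d$.

Lastly, multiply these functions over all classes, then by $F(\cdot-v)$, and then by the character with grid frequency nearest to $\xi_0$, normalized to equal $1$ at $v$. We obtain $g_v=P_sg_v$ with $g_v=\delta_v$ on $\Lambda$ and $|g_v|\le m^{8R'}F(\cdot-v)$. Then $f(v)=\langle P_sf,g_v\rangle$. By Schur's test, the matrix with columns $g_v$ has norm at most $m^{8R'+3}$. □

We also need to allow arbitrarily large dense blocks that occupy a fixed fraction of the volume. Let $G=\lceil4/\beta\rceil$. For $j\ge1$ and $n$ a multiple of $2Gjm$, define
$$Z_j=\{v:\ v_i\bmod Gjm\in[0,jm)\text{ for all }i\}.$$
This set consists of blocks of $j^d$ cubes and has density $G^{-d}$.

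**Lemma 3.2.** *There is $a>0$, depending on $j,m,\beta,R$ but not on $n$, such that $\|P_{\beta/2}f\|\ge a\|f\|$ whenever $f$ has at most $R$ nonzero entries in each cube outside $Z_j$.*

*Proof.* Let $\zeta=\exp(2\pi\sqrt{-1}/(Gjm))$. For each residue $u\in\{0,\dots,Gjm-1\}^d$, put
$$\phi_u(v)=\prod_{i=1}^d\ \prod_{0\le k<jm,\ k\ne u_i}(\zeta^{v_i}-\zeta^k).$$
This function is a nonzero constant on the residue class of $u$ and vanishes at all other points of $Z_j$. Hence $\phi_uf$ has at most $R+1$ nonzero entries per cube. By (1), $80(R+1)+10\le\beta m/4$. The frequencies of $\phi_u$ lie in $[0,\beta/4]^d$, so Lemma 3.1 gives
$$m^{-8R-11}\|\phi_uf\|\le\|P_{\beta/4}(\phi_uf)\|=\|P_{\beta/4}(\phi_uP_{\beta/2}f)\|\le\|\phi_u\|_\infty\|P_{\beta/2}f\|.$$
This bounds $f$ on the class of $u$. Summing over the $(Gjm)^d$ classes proves the lemma. □

### 3.2 From sparse images to cubewise subspaces

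For any subspace $W$ of images and $0<\delta\le1$, let $V_\delta(W)$ be the span of the right singular vectors of $P_{3\beta/4}|_W$ with singular value at most $\delta$. Expanding $\Pi_We$ in the singular vectors shows that
$$\operatorname{dist}(e,W)\le\delta^2\sqrt N\ \text{ and }\ \|P_{3\beta/4}e\|\le\delta^2\sqrt N\quad\Longrightarrow\quad\operatorname{dist}(e,V_\delta(W))\le3\delta\sqrt N.\tag{2}$$

Lemma 3.1 does not extend to all cubewise subspaces, since any invisible image $e$ belongs to $\bigoplus_t\operatorname{span}(e_t)$. The next theorem shows that such directions are always few.

**Theorem 3.3.** *Let $W=\bigoplus_tU_t$, where the $U_t$ take at most $K$ distinct values. Suppose that, for some $0<a\le1$, we have $\|P_{\beta/2}f\|\ge a\|f\|$ whenever $f$ has at most $\dim U_t$ nonzero entries in each cube $t$. Then for $1/n\le\delta\le1/2$,*
$$\dim V_\delta(W)\le CN\min\Big\{\frac K{\log(1/\delta)},\ \frac1{\sqrt{\log(1/\delta)}}\Big\},$$
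*where $C$ depends only on $m,\beta,a$. In particular, this holds for every $W$ of type $(K,R)$.*

The proof shifts the passband by a complex frequency, which moves $W$ close to a coordinate subspace. Complex frequencies and phases were used for Schrödinger operators by Thomas [13] and by Sorets and Spencer [14]. Counting small eigenvalues by a determinant follows Craig and Simon [15]. Similar diagonal substitutions underlie the subspace designs of Guruswami and Kopparty [16].

*Proof.* Let $w=(1,m,\dots,m^{d-1})$. The numbers $w\cdot u$, $u\in Q$, are the distinct integers $0,\dots,q-1$. For $z\in\mathbb C$, let $D_z$ multiply the voxel $mt+u$ by $z^{w\cdot u}$. Put $b=2q/a$, and let $S\ge1$ be an integer.

First, we find $z_0$ for which most $D_{z_0}U_t$ are nearly coordinate subspaces. Take a basis matrix of a nonzero $U_t$ and let $\Delta_I$, $I\subset Q$, be its maximal minors. With $w(I)=\sum_{u\in I}w\cdot u$, the function
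$$\varphi(s)=\max_{I:\,\Delta_I\ne0}\big(\log_b|\Delta_I|+s\,w(I)\big)$$
is convex and piecewise linear, with integer slopes in $[0,q^2)$. It has fewer than $q^2$ breakpoints. Call an integer $s$ *bad* for the cube if $(s-1,s+1)$ contains a breakpoint. Each cube has at most $2q^2$ bad integers.

Suppose that $s$ is not bad, and let $I$ attain the maximum at $s$. Then $I$ attains it throughout $[s-1,s+1]$. If $I'$ is obtained from $I$ by exchanging one element, then $|w(I')-w(I)|\ge1$. Comparing at $s-1$ and $s+1$ gives
$$|\Delta_{I'}|\,b^{s\,w(I')}\le b^{-1}|\Delta_I|\,b^{s\,w(I)}.$$
By Cramer's rule, $D_{b^s}U_t$ has a basis
$$\delta_u+\sum_{u'\notin I}c_{u'u}\delta_{u'}\quad(u\in I),\qquad|c_{u'u}|\le1/b.$$

Choose $s\in\{1,\dots,S\}$ that is bad for the fewest cubes, and put $z_0=b^s$. Let $W_0$ be obtained from $W$ by replacing $U_t$ with $\{0\}$ on those cubes. Then
$$\dim W-\dim W_0\le2q^2N/S,\qquad\text{and}\qquad W_0=W\ \text{ if }S>2q^2K.\tag{3}$$
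The space $D_{z_0}W_0$ has a basis matrix $E+E'$. Here $E$ consists of coordinate vectors, at most $\dim U_t$ in cube $t$, and $E'$ is block diagonal with $\|E'\|\le q/b=a/2$. By hypothesis, $\|P_{\beta/2}(E+E')c\|\ge(a/2)\|c\|$, while $\|E+E'\|\le2$. Since $D_{z_0}$ does not decrease norms,
$$\|P_{\beta/2}D_{z_0}f\|\ge(a/4)\|f\|\qquad(f\in W_0).\tag{4}$$

Second, we form a determinant. Let $\Phi$ and $\Psi$ be orthonormal basis matrices of $W_0$ and $P_{\beta/2}D_{z_0}W_0$, and put
$$A(z)=\Psi^*P_{\beta/2}D_z\Phi.$$
Then $\det A$ is a polynomial of degree at most $qN$, and $|\det A(z_0)|\ge(a/4)^N$ by (4).

Let $k=\dim(V_\delta(W)\cap W_0)$ and $\alpha=\beta/(4m^{d-1})$. Consider $z=\exp(2\pi i\theta)$ with $\theta\in[0,\alpha]\cap n^{-1}\mathbb Z$. The modulation $M_\theta f(v)=\exp(2\pi i\theta\,w\cdot v)f(v)$ differs from $D_z$ by a scalar on each cube, so
$$D_zW_0=M_\theta W_0.$$
It shifts each frequency coordinate by at most $\beta/4$, so $\|P_{\beta/2}M_\theta f\|\le\|P_{3\beta/4}f\|$. Hence $A(z)$ has at least $k$ singular values that are at most $\delta$.

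Rounding an arbitrary $\theta\in[0,\alpha]$ down to the grid changes $A$ by at most $2\pi q/n\le2\pi q\delta$ in operator norm. Since $\|A(z)\|\le1$ on the unit circle,
$$|\det A(\exp(2\pi i\theta))|\le(8q\delta)^k\qquad(0\le\theta\le\alpha).$$

Third, we compare the two bounds. Apply Lagrange interpolation at $l+1$ equally spaced points of this arc, where $l=qN$. Nodes with indices $j,j'$ are at least $4\alpha|j-j'|/l$ apart. The moduli of the Lagrange polynomials at $z_0$ therefore sum to at most
$$\sum_{j=0}^l\frac{(2z_0)^l}{(4\alpha/l)^l\,j!\,(l-j)!}\le(3z_0/\alpha)^l.$$
Consequently,
$$(a/4)^N\le(8q\delta)^k(3b^S/\alpha)^{qN}.$$
We may assume $\delta\le(8q)^{-2}$, since otherwise the theorem follows from $\dim W\le N$. Then $k\le CSN/\log(1/\delta)$. Combining this with (3), once with $S=2q^2K+1$ and once with $S=\lceil\sqrt{\log(1/\delta)}\rceil$, gives both bounds. The last assertion follows from Lemma 3.1. □

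### 3.3 Unknown groups and unknown subspaces

There are $K^{N/q}$ groupings. A union bound over them would cost a fixed amount of entropy per voxel, which is too much. We remove this cost by showing that the group labels of an invisible stationary field have zero entropy. For other rigidity consequences of a spectral gap, see Borichev et al. [17] and Ghosh and Lebowitz [18].

Fix $\chi\in\ell^1(\mathbb Z^d)$ whose transfer function is smooth, takes values in $[0,1]$, equals $1$ on $B_{3\beta/4}$ and vanishes outside $B_\beta$. Shannon entropy is denoted by $\mathsf H$.

**Lemma 3.4.** *Let $U_1,\dots,U_K\subset\mathbb C^Q$ have dimension at most $R$. Let $e$ be a random field on $\mathbb Z^d$ with $|e|\le1$, whose law is invariant under $m\mathbb Z^d$. Suppose that almost surely $\chi*e=0$ and $e_t\in\bigcup_kU_k$ for all $t$. Then for every $0<\gamma<1$ there are a window $\Omega=[0,\ell)^d$, with $m\mid\ell$, and a set $\mathcal C$ of at most $\exp(\gamma\ell^d)$ arrays such that*
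$$\mathbb E\operatorname{dist}^2(e|_\Omega,\mathcal C)\le\gamma\ell^d.$$

*Proof.* Let $\lambda_t$ be the least $k$ with $e_t\in U_k$. Put
$$\mathsf h_j=j^{-d}\,\mathsf H(\lambda_t:t\in[0,j)^d),\qquad\mathsf h=\inf_j\mathsf h_j.$$

First, we approximate $e$ using only some of the labels. Fix $j$ and $\rho>0$. Let $\ell\to\infty$ through multiples of $2Gjm$, and let $M=(\ell/m)^d$. Regard $e|_\Omega$ as an image on $\mathbb Z_\ell^d$. Since $\chi*e=0$, its periodic convolution with $\chi$ at $v\in\Omega$ has modulus at most $2\sum_{u:\,v-u\notin\Omega}|\chi(u)|$. Hence
$$\|P_{3\beta/4}(e|_\Omega)\|\le\delta_\ell^2\,\ell^{d/2}$$
for deterministic numbers $\delta_\ell\to0$, which we may take to be at least $1/\ell$.

Let $W$ be the cubewise subspace equal to $\mathbb C^Q$ on the cubes in $Z_j$ and to $U_{\lambda_t}$ on the others. It contains $e|_\Omega$ and depends only on the labels outside $Z_j$. By Lemma 3.2, Theorem 3.3 and (2), the array $e|_\Omega$ is within $o(\sqrt M)$ of $V_{\delta_\ell}(W)$, whose dimension is $o(M)$. Both estimates are uniform in the labels.

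The ball of radius $\sqrt{qM}$ in this subspace has a $(\rho\sqrt M/2)$-net with $\exp(o(M))$ points. The cubes outside $Z_j$ form $(1-G^{-d})M/j^d$ blocks of $j^d$ cubes. Choosing a nearest net point and using subadditivity of entropy, we obtain for large $\ell$ a finitely valued random array $\tilde e$ with
$$\|e|_\Omega-\tilde e\|^2\le\rho^2M,\qquad\mathsf H(\tilde e)\le(1-G^{-d})\,\mathsf h_jM+o(M).\tag{5}$$

Second, we recover almost all labels from $\tilde e$. Let $0<\theta<1/4$. By inner regularity, there are compact sets $C_k\subset U_k\setminus\bigcup_{i<k}U_i$ whose union contains $e_t$ with probability at least $1-\theta$. Their mutual distances exceed $2\rho_0$ for some $\rho_0>0$. Estimate $\lambda_t$ by the index of the set nearest to $\tilde e_t$. An error requires $e_t\notin\bigcup_kC_k$ or $\|e_t-\tilde e_t\|>\rho_0$. With $\rho^2=\theta\rho_0^2$, the error probability averaged over the cubes is at most $2\theta$.

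Fano's inequality and the concavity of the binary entropy $\mathsf H_2$ now give
$$\mathsf hM\le\mathsf H(\text{labels in }\Omega)\le\mathsf H(\tilde e)+M\big(\mathsf H_2(2\theta)+2\theta\log K\big).$$
Insert (5), let $\ell\to\infty$, then let $\theta\to0$, and take the infimum over $j$. Since $G$ does not depend on $j$, we get $\mathsf h\le(1-G^{-d})\mathsf h$. Thus $\mathsf h=0$.

Lastly, use (5) with $\mathsf h_j<\gamma^2/8$, $\rho^2=\gamma/2$ and $\ell$ large, so that $\mathsf H(\tilde e)\le\gamma^2M/4$. By Markov's inequality, with probability at least $1-\gamma/2$ the array $\tilde e$ takes a value whose probability is at least $\exp(-\gamma M/2)$. There are at most $\exp(\gamma M/2)$ such values. Together with the zero array, they form the required set $\mathcal C$. □

Let $\mathcal E(n,\delta)$ be the set of images $e$ with $|e|\le1$ and $\|P_\beta e\|\le\delta\sqrt N$ that lie within $\delta\sqrt N$ of *some* cubewise subspace of type $(K,R)$.

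**Theorem 3.5.** *Fix $K$ and assume (1). For every $\eta>0$ there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, the set $\mathcal E(n,\delta)$ is covered by at most $\exp(\eta N)$ balls of radius $\eta\sqrt N$ centered in it.*

*Proof.* We average over a separated set, as in the usual proof of the variational principle for entropy. If the assertion fails, there are $\eta>0$, $\delta_i\to0$, $n_i\to\infty$ and $\eta\sqrt N$-separated sets $\mathcal S_i\subset\mathcal E(n_i,\delta_i)$ with more than $\exp(\eta N)$ elements, where $N=n_i^d$.

Each element comes with $K$ subspaces, which we enlarge to dimension exactly $R$. The space of such $K$-tuples is compact. Divide it into at most $N$ cells whose diameters tend to zero, and keep the elements of $\mathcal S_i$ belonging to the most populated cell. Along a subsequence these cells converge to a tuple $(U_1,\dots,U_K)$. We now have $|\mathcal S_i|\ge\exp(\eta N)/N$ and, uniformly over $e\in\mathcal S_i$,
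$$\sum_t\operatorname{dist}^2\Big(e_t,\bigcup_kU_k\Big)=o(N),\qquad\|\chi*e\|^2=o(N).\tag{6}$$

Let $e^{(i)}$ be a uniform element of $\mathcal S_i$, extended periodically and translated by an independent uniform element of $m\mathbb Z^d/n_i\mathbb Z^d$. A subsequence converges in law in the compact product space of fields bounded by $1$. The functions $\operatorname{dist}^2(e_t,\bigcup_kU_k)$ and $|\chi*e(v)|^2$ are continuous on this space. By (6), the limit satisfies the hypotheses of Lemma 3.4.

Take $\Omega$ and $\mathcal C$ from that lemma with $\gamma<\min\{1,\eta,\eta^2/24\}$. For large $i$ we have $\mathbb E\operatorname{dist}^2(e^{(i)}|_\Omega,\mathcal C)\le2\gamma\ell^d$. Place $\lfloor n_i/\ell\rfloor^d$ disjoint copies of $\Omega$ in the image, at multiples of $\ell$. Let $\mathcal D$ consist of the images that equal an element of $\mathcal C$ on each copy and vanish elsewhere. Then $|\mathcal D|\le\exp(\gamma N)$. By stationarity, $\mathbb E\operatorname{dist}^2(e^{(i)},\mathcal D)\le3\gamma N$ for large $i$.

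For some fixed translation, at least half of the translated elements of $\mathcal S_i$ are therefore within $\sqrt{6\gamma N}<\eta\sqrt N/2$ of $\mathcal D$. Their nearest points in $\mathcal D$ are distinct. Hence $\exp(\eta N)/(2N)\le\exp(\gamma N)$, which is false for large $i$. □

## 4 Patch-based Model for 3D Poissonian Image Deblurring

We now formulate the model and derive its error bounds from section 3.

### 4.1 Problem statement

Let $d=3$. Let $H$ be periodic convolution with a nonnegative kernel of sum $1$ and transfer function $\hat h$. Given a random image $x\in[0,1]^N$, we observe independent counts
$$y_v\sim\operatorname{Poisson}\big(T(Hx)_v\big),$$
where $T\ge1$ is the peak photon count per voxel. We make three assumptions, with an integer $r\ge1$.

- **(A1)** $|\hat h|\ge c_0>0$ at the grid frequencies in $B_\beta$, and $\beta m\ge1000r$.
- **(A2)** Almost surely, there is a grouping into $K$ groups with $\operatorname{rk}_\varepsilon(\mathcal R_k(x))\le r$ for every $k$.
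- **(A3)** For some $\mu\in[0,1]$, the image $x^\circ=x-\mu\mathbf 1$ satisfies $\mathbb E\exp\langle x^\circ,f\rangle\le\exp(\nu^2\|f\|^2/2)$ for all real $f$.

No lower bound on $\hat h$ is assumed outside $B_\beta$. By Proposition 2.3, (A2) holds if the groups have rank at most $r$. By Hoeffding's lemma and Hölder's inequality, (A3) holds for every field with constant mean and bounded range of dependence. Some disorder is necessary: a fixed sinusoidal grating outside the passband has rank at most $3$ and cannot be distinguished from a constant.

For example, take finitely many unknown shapes of bounded size, with independent identically distributed brightnesses, at the points of an independent stationary process with bounded range of dependence. If the image takes values in $[0,1]$ and each cube meets at most $r$ objects, then (A2) and (A3) hold with $K$ and $\nu$ independent of $n$. The objects need not be aligned with the cubes.

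### 4.2 Non-local low-rank model

Let $\mathrm{KL}(y,u)=\sum_v\big(u_v-y_v+y_v\log(y_v/u_v)\big)$ be the Poisson data fidelity. We consider
$$\min_{x'\in[0,1]^N,\ \text{groupings}}\|x'\|^2\quad\text{s.t.}\quad\mathrm{KL}(y,THx')\le N\sqrt T,\qquad\operatorname{rk}_\varepsilon(\mathcal R_k(x'))\le r\quad(1\le k\le K).\tag{7}$$
The model of [4] uses the fidelity and the low-rank measure as penalties on overlapping groups. In (7) they are constraints on one tiling, the grouping is an unknown, and the feasible image of least norm is selected. The feasible set is compact. Let $\hat x$ be any measurable choice of global minimizer, with $\hat x=0$ if the set is empty. Put
$$e=\hat x-x,\qquad\mathrm{MSE}=N^{-1}\mathbb E\|e\|^2,\qquad\Theta=\min\{T,\,n,\,1/\varepsilon\}.$$

### 4.3 Error analysis of the model

In this subsection, constants may depend on $m,r,p,\beta,c_0,\nu$. We apply section 3 with $R=2r$, complexifying real subspaces when necessary.

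**Proposition 4.1.** *Assume (A1)–(A3). Let $c=1/(r+4)$ and $\delta_0=C\Theta^{-c}$ with $C$ sufficiently large. With probability at least $1-T^{-1/2}$, the following assertions hold:*

*(i) $\|He\|\le4T^{-1/4}\sqrt N$, and hence $\|P_\beta e\|\le\delta_0\sqrt N$.*

*(ii) Each of $x$ and $\hat x$ is within $\delta_0\sqrt N/2$ of a real cubewise subspace of type $(K,r)$ that is constant on its groups.*

*(iii) $\|e\|^2\le2|\langle x^\circ,e\rangle|+8T^{-1/4}N$.*

*Proof.* For scalars, $(\sqrt y-\sqrt u)^2\le\mathrm{KL}(y,u)\le(y-u)^2/u$. The upper bound gives $\mathbb E\,\mathrm{KL}(y,THx)\le N$, with voxels of zero mean contributing zero. By Markov's inequality, $x$ is feasible with probability at least $1-T^{-1/2}$.

On this event, the lower bound gives $\|\sqrt{H\hat x}-\sqrt{Hx}\|\le2T^{-1/4}\sqrt N$. Both blurred images take values in $[0,1]$, so (i) follows. Assertion (ii) follows from Proposition 2.3. Finally, $\|\hat x\|\le\|x\|$ gives
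$$\|e\|^2\le-2\langle x^\circ,e\rangle-2\mu\langle\mathbf 1,e\rangle.$$
Since $\langle\mathbf 1,e\rangle=\langle\mathbf 1,He\rangle$, assertion (iii) follows from (i). □

**Theorem 4.2.** *Fix $m,r,K,p,\xi_0,\beta,c_0,\nu$. For every $\eta>0$ there is $\Theta_0$ such that, for all blurs and images satisfying (A1)–(A3), model (7) has*
$$\mathrm{MSE}\le\eta\qquad\text{whenever}\qquad\min\{T,n,1/\varepsilon\}\ge\Theta_0.$$

*Proof.* On the event of Proposition 4.1, we have $e\in\mathcal E(n,\delta_0)$ with type $(K^2,2r)$. Let $\gamma>0$. For large $\Theta$, Theorem 3.5 covers this set by at most $\exp(\gamma N)$ balls of radius $\gamma\sqrt N$. The real parts $f_j$ of their centers are deterministic and have norm at most $\sqrt N$. By (A3),
$$\mathbb E\max_j|\langle x^\circ,f_j\rangle|\le\nu\sqrt{2N(\gamma N+\log2)}.$$
Also, $\|x^\circ\|\le\sqrt N$, and $\|e\|^2\le N$ always. Proposition 4.1(iii) gives
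$$\mathrm{MSE}\le2\nu\sqrt{2\gamma+2(\log2)/N}+2\gamma+8T^{-1/4}+T^{-1/2}.$$
Choose $\gamma$ small and then $\Theta_0$ large. □

The photon count per voxel needed for a given accuracy thus stays bounded as $n\to\infty$. Since the proof uses compactness, it gives no rate. We obtain rates under additional assumptions from the next lemma.

**Lemma 4.3.** *Suppose that, outside an event of probability $\pi_0$, the conclusions of Proposition 4.1 hold and $e$ is within $\rho\sqrt N$ of one of $J$ deterministic subspaces of dimension at most $D$. Then*
$$\mathrm{MSE}\le C\big((D+\log2J)/N+\rho+\pi_0+T^{-1/4}\big).$$

*Proof.* Taking real parts, we may use real subspaces $V$ of dimension at most $2D$. For the one close to $e$, we have $|\langle x^\circ,e\rangle|\le\|\Pi_Vx^\circ\|\|e\|+\rho N$. Hence
$$\|e\|^2\le4\max_V\|\Pi_Vx^\circ\|^2+4\rho N+16T^{-1/4}N.$$
The unit sphere of each $V$ has a $1/2$-net with at most $5^{2D}$ points. Assumption (A3) and a union bound give $\mathbb E\max_V\|\Pi_Vx^\circ\|^2\le C(D+\log2J)$. □

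**Theorem 4.4.** *Assume (A1)–(A3), and let $L=\log\Theta\ge2$.*

*(i) Suppose that (A2) holds for a given deterministic grouping, and that (7) is minimized with this grouping fixed. Then, with $C$ independent of $K$,*
$$\mathrm{MSE}\le C\min\big\{K/L,\ L^{-1/2}+(K/N)^{1/3}\big\}.$$

*(ii) Suppose that $x$ lies in an unknown deterministic real space $W=\bigoplus_tU_t$ of type $(K,r)$, with $\dim U_t=r$ for all $t$, and has a Lebesgue density on $W$ bounded by $A^N$. Then model (7), minimized over all groupings, satisfies*
$$\mathrm{MSE}\le C\,\frac{\log L}{L},$$
*where $C$ also depends on $K$ and $A$.*

*Proof.* (i) We may assume $K\le N$. Let $1\le L'\le L$ and $\delta=\exp(-cL'/4)$. We claim that
$$\mathrm{MSE}\le C\Big(\frac{\min\{K,\sqrt{L'}\}}{L'}+\frac{KL'}N\Big).\tag{8}$$
This is trivial for bounded $L'$. For larger $L'$ we have $1/n\le\delta\le1/2$ and $\delta^2\ge2\delta_0$.

The $2r$-dimensional subspaces of $\mathbb R^Q$ have a $(\delta^2/2)$-net, in the operator norm of projections, with at most $\exp(CL')$ elements. On the event of Proposition 4.1, the error $e$ is therefore within $\delta^2\sqrt N$ of one of at most $\exp(CKL')$ deterministic spaces of type $(K,2r)$. Now (2), Theorem 3.3 and Lemma 4.3 give (8). Taking $L'=L\le\log n$ gives the first bound. Taking $L'=\min\{L,(N/K)^{2/3}\}$ gives the second.

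(ii) We may assume that $L$ is large. Let $\delta=\exp(-cL/4)$. Using nets as above and all groupings, we obtain a deterministic family of at most $\exp(CN)$ real spaces $W'=\bigoplus_tU_t'$ of type $(K,r)$, with $\dim U'_t=r$. On the event of Proposition 4.1, one of them is within $\delta^2\sqrt N$ of $\hat x$.

For each $W'$, let $V'$ be the space of real parts of $V_\delta(W+W')$. Theorem 3.3 gives $\dim V'\le CN/L$. For the space close to $\hat x$, (2) gives $\operatorname{dist}(e,V')\le3\delta\sqrt N$, and so
$$\operatorname{dist}(x,W'+V')\le4\delta\sqrt N.\tag{9}$$

We first bound the probability of (9) for a fixed $W'$. Call cube $t$ *mismatched* if $\|\Pi_{U_t}-\Pi_{U_t'}\|>\sqrt\delta$, and let $n_*$ be the number of such cubes. Since the dimensions agree, each mismatched $U_t$ contains a unit vector at distance more than $\sqrt\delta$ from $U'_t$. On the span of these $n_*$ vectors, $\operatorname{dist}(f,W')\ge\sqrt\delta\|f\|$. Imposing $f-\Pi_{W'}f\perp V'$ gives a subspace $Y\subset W$ with
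$$\dim Y\ge n_*-CN/L,\qquad\operatorname{dist}(f,W'+V')\ge\sqrt\delta\|f\|\quad(f\in Y).$$

The set defined by (9) thus meets each translate of $Y$ in a set of diameter at most $8\sqrt{\delta N}$. A ball of radius $\rho\sqrt N$ in dimension $k\le N$ has volume at most $C^N\rho^k$. Since $\|x\|\le\sqrt N$, Fubini's theorem bounds the probability of (9) by $(CA)^N\delta^{(\dim Y)/2}$. By a union bound, outside an event of probability $\exp(-N)$, every $W'$ satisfying (9) has $n_*\le CN/L$.

Let $Y'$ be the space of images supported on the mismatched cubes of the space close to $\hat x$. Then $e$ is within $2\sqrt{\delta N}$ of $W+Y'$. Put $\delta'=2\delta^{1/4}$. By (2), $e$ is within $3\delta'\sqrt N$ of $V_{\delta'}(W+Y')$. Interlacing and Theorem 3.3 give
$$\dim V_{\delta'}(W+Y')\le\dim V_{\delta'}(W)+qn_*\le CN/L.$$
This subspace depends only on the set of mismatched cubes, for which there are at most $\exp(CN\log L/L)$ choices. Lemma 4.3 completes the proof. □

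### 4.4 The tensor model and the missing cone

Consider images on $\mathbb Z_n^2\times\mathbb Z_{n_3}$ with fixed depth $n_3$, so that $N=n^2n_3$, and cubes of size $m\times m\times n_3$. Let
$$x^{[l]}=\frac1{n_3}\sum_{v_3}x(\cdot,v_3)\exp(-2\pi ilv_3/n_3).$$
Stack the cubes of a group into a tensor as in [4]. The frontal slices of its Fourier transform are $n_3\mathcal R_k(x^{[l]})$, so its tubal rank is $\max_l\operatorname{rank}\mathcal R_k(x^{[l]})$.

**Corollary 4.5.** *Suppose that $\beta m\ge1000r$ and that, for every $l$, we have $|\hat h(\cdot,l/n_3)|\ge c_0$ on a fixed square of half-width $\beta$, whose center may depend on $l$. Replace the rank conditions in (A2) and (7) by the same conditions on every slice $x^{[l]}$, with a common grouping. Under (A3), the conclusion of Theorem 4.2 holds.*

*Proof.* The proof of Proposition 4.1 and Parseval's identity show that each $e^{[l]}$ lies in the two-dimensional set $\mathcal E(n,C\delta_0)$ for its own square. Apply Theorem 3.5 with accuracy $\gamma$ to each slice. The product cover has at most $\exp(\gamma N)$ centers, of norm at most $\sqrt{n_3N}$, and radius $\gamma\sqrt{n_3N}$. The proof of Theorem 4.2 now applies. □

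The squares need not contain the lateral zero frequency, so a missing cone is allowed.

## 5 Limits of the Recovery

Suppose that $\hat h(\xi)=0$ for $|\xi_3|>\omega$, where $0<\omega\le1/8$. An example is $\hat h(\xi)=\prod_i(1-|\xi_i|/\omega)_+$. It has a nonnegative kernel and satisfies the lower bound in (A1) with $\beta=\omega/2$ and $c_0=1/8$.

### 5.1 Analysis on the rank

**Proposition 5.1.** *Let $m\ge1/\omega$ be a power of two. There is an image satisfying (A3) with $\nu=1/2$ whose cubes form one group of rank at most $8\omega m+1$ and tubal rank at most $2$, such that every estimator has $\mathrm{MSE}\ge c(m,\omega)>0$ for all $T$ and all large $n$.*

*Proof.* Let $s$ be the largest power of two not exceeding $1/(4\omega)$. Then $s\mid m$ and $m/s<8\omega m$. Choose a nonzero, smooth, real, even, $(1/s)$-periodic function that vanishes on $[-\omega,\omega]$. Its Fourier coefficients form a real sequence $\psi$ supported on $s\mathbb Z$, which we scale so that $\|\psi\|_1=1/2$.

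Place independent uniform signs on $m\mathbb Z\times m\mathbb Z\times s\mathbb Z$, convolve them with $\psi$ along the third axis, and add $1/2$. The result $x$ satisfies (A3). Each cube is a constant plus a vector supported on $m/s$ fixed voxels of one axial line, which gives both rank bounds. Since $Hx=\frac12\mathbf 1$, the data are independent of $x$. The variance per voxel tends to $\|\psi\|_2^2/(m^2s)>0$. □

Hence the bound $r\le\beta m/1000$ is optimal up to an absolute constant. Moreover, small tubal rank alone cannot extend the axial cut-off.

### 5.2 Analysis on the rate

For a multiple $\ell$ of $m$ with $\ell\ge2$, let $\phi$ be the coefficient vector of $(1-z)^{\ell-1}$, normalized to unit length. The unnormalized vector has length at least $2^{\ell-1}/\sqrt\ell$, so
$$|\hat\phi(\xi)|\le\vartheta_\ell:=\sqrt\ell\,2^{1-\ell}\qquad(|\xi|\le1/6).$$
Place copies $\phi_j$ on consecutive disjoint segments of length $\ell$ along each axial line through $m\mathbb Z^2$. With independent uniform signs $\zeta_j$, define
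$$x=\tfrac12\mathbf 1+\tfrac14\sum_j\zeta_j\phi_j.\tag{10}$$
This image satisfies (A3) with $\nu=1/4$. Grouping the cubes by their position in a segment gives at most $\ell/m+1$ groups of rank at most $2$.

**Proposition 5.2.** *For $T\ge2$ and $n\ge C(m)\log T$, there is an image of the form (10), with $O(\log T)$ groups, for which every estimator has $\mathrm{MSE}\ge c(m)/\log T$, even if the groups and subspaces are known.*

*Proof.* Choose $\ell\le C(m)\log T$ with $T\vartheta_\ell^2\le1$. We have $Hx\ge1/4$ and $\|H\phi_j\|\le\vartheta_\ell$. Changing one sign therefore changes the law of $y$ by at most $T\vartheta_\ell^2\le1$ in Kullback–Leibler divergence. By Pinsker's inequality, every estimate of $\zeta_j/4$ has mean squared error bounded below by an absolute constant, even if the other signs are revealed. Sum over the $(n/m)^2\lfloor n/\ell\rfloor$ orthonormal vectors $\phi_j$. □

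### 5.3 Analysis on the low-rank measure

Take $\ell=m$ in (10). There is then one group of rank at most $2$, and all but an exponentially small part of the variance lies outside the passband. Theorem 4.2 restores this image whenever (A1) holds with $r=2$. Without the logarithm, the restoration fails.

**Proposition 5.3.** *Let $0<p\le1$ and $m\ge m_0(p)$, and let $x$ be this image. In (7) with $K=1$, replace the rank constraint by $\sum_j\sigma_j^p(\mathcal R_1(x'))\le\tau$, for any $\tau$ such that $x$ satisfies it. If $T\ge T_0(m)$, then $\|\hat x-x\|^2\ge N/(64m^3)$ with probability at least $1-T^{-1/2}$.*

*Proof.* Let $f=x-\frac12\mathbf 1$. It has mean zero and $\|f\|^2=N/(16m^3)$. Fix a real axial filter $\psi$ with smooth transfer function equal to $1$ for $|\xi|\le1/8$ and $0$ for $|\xi|\ge1/6$. Then
$$\|\psi*\phi\|_1\le C\|\hat\psi\hat\phi\|_{C^1}\le Cm\vartheta_m=:\vartheta,$$
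and so $\|\psi*f\|_\infty\le\vartheta$. For large $m$, the image $x_1=\frac12\mathbf 1+\psi*f$ lies in $[0,1]^N$, and $Hx_1=Hx$.

The function $\sum_j\sigma_j^p$ is subadditive for $p\le1$ [19]. Since $\vartheta$ is exponentially small in $m$, for large $m$ we have
$$\sum_j\sigma_j^p(\mathcal R_1(x_1))\le\Big(\frac N4\Big)^{p/2}\big(1+m^3(2\vartheta)^p\big)\le\Big(\frac N4+\|f\|^2\Big)^{p/2}\le\sum_j\sigma_j^p(\mathcal R_1(x)).$$
Thus $x_1$ is feasible whenever $x$ is, and then $\|\hat x\|\le\|x_1\|$. As in Proposition 4.1, $|\langle\mathbf 1,\hat x\rangle-N/2|\le4T^{-1/4}N$. Hence
$$\|\hat x-\tfrac12\mathbf 1\|^2\le(\vartheta^2+4T^{-1/4})N\le\|f\|^2/4$$
for large $m$ and $T$, which gives $\|\hat x-x\|\ge\|f\|/2$. □

## 6 Conclusion

We proved that non-local low-rankness asymptotically determines a disordered image from any passband containing a box, provided that the number of groups is bounded and their rank is at most a small multiple of $\beta m$. The groups and subspaces may be unknown, and the required photon count per voxel does not grow with the image size.

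These results establish what the prior makes possible. They concern global minimizers of (7) and do not cover the iterates of the algorithm in [4]. The constants are large, and the rank condition excludes the small cubes used in practice. We have no rate for unknown groups under (A1)–(A3) alone. For given groups, a gap remains between the exponents $1/2$ and $1$ in the logarithmic bounds that are uniform in $K$.
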